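\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\let\phi\varphi
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\diag}{\mathop{\bf diag}}

\title{Multidimensional Blockchain Fees are (Essentially) Optimal:\\
A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Angeris, Diamandis, and
Moallemi on multidimensional blockchain fees: over $T$ blocks, the gradient and
multiplicative price updates have average regret $O(1/\sqrt T)$ against any
adversary, and every algorithm can be forced to have average regret
$\Omega(1/\sqrt T)$. Known proofs treat the two directions with unrelated
tools. We get both, along with the stochastic guarantee, by splitting one
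scalar integral in two. The resulting bound is an equality for gradient
descent, and an adversary who runs gradient descent privately can make any
algorithm do at least as badly. No conjugate regularizers, Bregman divergences,
or estimates for random walks are needed.
\end{abstract}

\section{Introduction}
A blockchain has a limited supply of computation, storage, and bandwidth in
each block. It rations these resources by posting a price for each one, called
a \emph{base fee}, before it knows which transactions will arrive. After a
block is built, the prices of overused resources go up and the prices of
underused resources go down. Diamandis, Evans, Chitra, and
Angeris~\cite{DECA23} interpret such rules, which include the exponential form
of Ethereum's EIP-1559, as first-order methods for the dual of a resource
allocation problem.

\paragraph{Optimality.}
Angeris, Diamandis, and Moallemi~\cite{ADM24} compare these rules with the best
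fixed prices in hindsight, measuring the welfare gap by the dual objective.
Their main theorem is that the average gap is $O(1/\sqrt T)$ for both an
additive and a multiplicative rule, and that this rate cannot be improved by
any algorithm. They also show that time-averaged prices are nearly optimal when
blocks are independent and identically distributed (i.i.d.).

\paragraph{Existing proofs.}
Their upper bounds use a smooth potential and its Fenchel conjugate, which is
computed and maximized for each rule. Their lower bound sends in randomly sized
blocks and estimates the expected distance travelled by a random walk, using
its fourth moment. The shortest alternative we know is assembled from
textbooks~\cite{Haz16,Ora19}. It uses a telescoping sum for the additive rule,
mirror descent with the entropy for the multiplicative rule, and Khintchine's
inequality for the lower bound. That inequality needs its own proof, from
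moments or from binomial estimates.

\paragraph{This paper.}
We replace these three ingredients with one. Under either rule, the price of a
resource is a function of its cumulative excess demand, so the linearized
regret is a Riemann sum. Comparing this sum with its integral gives the upper
bounds. For gradient descent the comparison is exact, and this gives the lower
bound: gradient descent, frozen when it reaches the end of the price range, has
large regret on \emph{every} sequence of heavy and light blocks, and an
adversary can pass this regret on to any other algorithm.

The proofs occupy \S\ref{sec:identity}--\S\ref{sec:stochastic} and
\S\ref{sec:lower}, and quote no outside results. The lower bound has constant
$1/4$ in place of the $1/24$ of~\cite{ADM24}, and comes with an explicit
deterministic adversary as well as an i.i.d.\ one. The constants printed
in~\cite{ADM24} for the upper bounds need a small correction, which we explain
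in \S\ref{sec:gap} and justify in appendix~\ref{app:constants}.

\subsection{Related work}
Several parts of the argument have precedents, which we list here.

\paragraph{Blockchain resource pricing.}
The model is from~\cite{DECA23} and the theorem is from~\cite{ADM24}. Later
work~\cite{BN25,BEN25} studies patient bidders and compares against the best
schedule of transactions. That is a different benchmark, and we do not consider
it.

\paragraph{Upper bounds.}
The analysis of online gradient descent is due to Zinkevich~\cite{Zin03}, and
our identity~\eqref{eq:exact} is his telescoping sum with no term discarded. We
do not claim to shorten that sum. Inequality~\eqref{eq:area} is a scalar form
of the potential argument in~\cite[\S3.2]{ADM24}; working with the price itself
lets us bound an area instead of computing a conjugate. Viewing regret as an
integral is familiar from cost-function market makers~\cite{CV10} and is
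developed in general in~\cite{SFJ26}. The stochastic bound is the usual
online-to-batch conversion~\cite{CCG04}.

\paragraph{Lower bounds.}
The closest work is that of Gofer and Mansour~\cite{GM16}. They show that
regularized-leader algorithms, including gradient descent, have large regret on
some prefix of every sequence with large quadratic variation. Their bounds
concern those particular algorithms; we freeze one such algorithm and use it to
bound all others. Our inequality~\eqref{eq:shadow} is a pathwise form of the
classical gambler's ruin computation with Wald's identities. Pathwise versions
of martingale inequalities are studied in~\cite{BS15,RS17}, and stopping times
are used for regret lower bounds in~\cite{HLPR20}. Deterministic adversaries
are also known. One can be found by backward induction, following
Cover~\cite{Cov65}, although evaluating it again leads to a random walk.
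Another, for Euclidean balls, uses orthogonal directions and needs at least
three dimensions~\cite{ABRT08}. We have not seen the lower bound derived, as it
is here, from the equality case of the upper bound.

\section{Problem set up}
We recall the parts of the model of~\cite{DECA23,ADM24} that the theorem uses.

\paragraph{Blocks.}
There are $m$ resources, with per-block limits $b\in\reals^m_+$. Block
$t=1,\dots,T$ has $n_t$ candidate transactions, with utilities
$q_t\in\reals^{n_t}_+$ and resource requirements given by the columns of
$A_t\in\reals_+^{m\times n_t}$. The allowable selections form a nonempty set
$S_t\subseteq\{0,1\}^{n_t}$, and each $x\in S_t$ satisfies $A_tx\le b$. The
network incurs a loss $\ell_t(y)$ from supplying resources $y$. This function
is proper, convex, lower semicontinuous, and infinite unless $0\le y\le b$.

\paragraph{The dual function.}
At prices $p\in\reals^m$, the dual function of block $t$ is
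\[
    f_t(p)=\max_y\left(p^\top y-\ell_t(y)\right)
          +\max_{x\in S_t}\,(q_t-A_t^\top p)^\top x.
\]
It is convex, being a maximum of affine functions. An algorithm posts prices
$p_t$ using only the blocks before $t$. Let $y_t$ and $x_t$ be any maximizers
at these prices, and write
\[
    g_t=y_t-A_tx_t
\]
for supply minus demand. Both terms lie between $0$ and $b$, so
$\|g_t\|_2\le B$, where $B=\|b\|_2$.

\paragraph{Regret.}
Let $p^\star$ minimize $\sum_t f_t(p)$. The \emph{regret} of the algorithm is
\[
    R=\sum_{t=1}^T\left(f_t(p_t)-f_t(p^\star)\right).
\]
Since $y_t$ and $x_t$ remain feasible at any other prices $p$, we have
\begin{equation}\label{eq:linear}
    f_t(p_t)-f_t(p)\le g_t^\top(p_t-p).
\end{equation}

\paragraph{Update rules.}
Given initial prices $p_1$ and a step size $\eta>0$, define the scaled
cumulative excess demand by
\[
    z_1=0,\qquad z_{t+1}=z_t-\eta g_t.
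\]
The \emph{gradient update} and the \emph{multiplicative update} are,
respectively,
\[
    p_t=p_1+z_t
    \qquad\text{and}\qquad
    p_t=\min\{p_1\circ\exp(z_t),\,M\ones\}.
\]
Here $\circ$, $\exp$, and $\min$ act elementwise, and $M>0$ is a maximum price.
The first rule is $p_{t+1}=p_t-\eta g_t$. The second agrees with
$p_{t+1}=p_t\circ\exp(-\eta g_t)$ for as long as those prices stay at most $M$.
In~\cite{ADM24}, bounded multiplicative prices are either assumed or enforced
by this same cap, so we cover both versions.

\section{Bounding the gap}\label{sec:gap}
In this section we prove the upper bounds. The blocks may be chosen by an
adversary who sees the posted prices. We let $G>0$ be any bound with
$\|g_t\|_2\le G$ for all $t$; the choice $G=B$ is always valid.

\paragraph{Results.}
If $\|p_1-p^\star\|_2\le D$, the gradient update with $\eta=D/(G\sqrt T)$
satisfies
\begin{equation}\label{eq:res-grad}
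    \frac RT\le\frac{GD}{\sqrt T}.
\end{equation}
If $0\le p^\star\le M\ones$ and $\eps\ones\le p_1\le M\ones$, where
$L=\log(M/\eps)\ge1$, the multiplicative update with
$\eta=\sqrt{2mL/(G^2T)}$ satisfies
\begin{equation}\label{eq:res-mult}
    \frac RT\le GM\sqrt{\frac{2mL}{T}}.
\end{equation}
Finally, suppose the blocks are i.i.d.\ and $f(p)=\E[f_1(p)]$ is finite, with a
minimizer $\tilde p^\star$ such that $\|p_1-\tilde p^\star\|_2\le D$. Then the
average price $\bar p=(1/T)\sum_tp_t$ of the gradient update, with the same
step size as in~\eqref{eq:res-grad}, satisfies
\begin{equation}\label{eq:res-stoch}
    \E[f(\bar p)]-f(\tilde p^\star)\le\frac{GD}{\sqrt T}.
\end{equation}

\paragraph{Constants.}
The hypotheses of~\cite{ADM24} give $G=B$, $D=2M$, and $L\ge1$. The three
bounds printed there are
\[
    \frac{BM}{\sqrt T},\qquad BM\sqrt{\frac{mL}{2T}},\qquad
    \frac{B^2M}{\sqrt T}.
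\]
The first two are exactly~\eqref{eq:res-grad} and~\eqref{eq:res-mult} when
$G=B/2$. This is the case when supply is fixed at half the block limit, as in
EIP-1559. For general losses our bounds are twice as large, and this factor is
necessary. The third printed bound follows from~\eqref{eq:res-stoch} when
$B\ge2$, and can fail when $B<2$. Appendix~\ref{app:constants} gives an example
that proves these claims.

\subsection{The identity}\label{sec:identity}
Both rules treat resources separately, so in this subsection we fix one
resource and all quantities are scalars. Its price is $p_t=\phi(z_t)$, where
\[
    \phi(z)=p_1+z\qquad\text{or}\qquad\phi(z)=\min\{p_1e^z,M\}.
\]
These \emph{price curves} are $\sigma$-Lipschitz, with $\sigma=1$ and
$\sigma=M$, respectively.

\paragraph{Splitting the integral.}
Since $z_{t+1}-z_t=-\eta g_t$, any price $p$ satisfies
\[
    \eta g_t(p_t-p)
    =\int_{z_t}^{z_{t+1}}(p-\phi(z))\,dz
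    +\int_{z_t}^{z_{t+1}}(\phi(z)-\phi(z_t))\,dz.
\]
The last integral is at most $\sigma(\eta g_t)^2/2$, with equality if $\phi$ is
a line of slope $\sigma$. Summing over the first $n$ blocks joins the other
integrals together:
\begin{equation}\label{eq:area}
    \sum_{t=1}^n g_t(p_t-p)
    \le\frac1\eta\int_0^{z_{n+1}}(p-\phi(z))\,dz
    +\frac{\sigma\eta}2\sum_{t=1}^n g_t^2.
\end{equation}
For the gradient update this is an equality, which reads
\begin{equation}\label{eq:exact}
    \sum_{t=1}^n g_t(p_t-p)
    =\frac{(p-p_1)^2-(p-p_{n+1})^2}{2\eta}+\frac\eta2\sum_{t=1}^n g_t^2.
\end{equation}

\subsection{Regret bounds for updates}
We now take $n=T$, add over the resources, and apply~\eqref{eq:linear}.

\paragraph{Gradient update.}
Dropping the negative term in~\eqref{eq:exact} gives, for any $p$ with
$\|p_1-p\|_2\le D$,
\begin{equation}\label{eq:any-p}
    \sum_{t=1}^T\left(f_t(p_t)-f_t(p)\right)
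    \le\frac{D^2}{2\eta}+\frac{\eta G^2T}2=GD\sqrt T.
\end{equation}
Setting $p=p^\star$ proves~\eqref{eq:res-grad}.

\paragraph{Multiplicative update.}
For $0\le p\le M$, the integral in~\eqref{eq:area} is at most $ML$. Indeed, if
$z_{T+1}\ge0$, the integrand is at most $M$, and it is nonpositive for
$z\ge L$, where $\phi(z)=M$. If $z_{T+1}<0$, the integral is at most
$\int_{-\infty}^0\phi(z)\,dz=p_1\le M\le ML$. Therefore
\[
    R\le\frac{mML}{\eta}+\frac{M\eta G^2T}2=GM\sqrt{2mLT},
\]
which is~\eqref{eq:res-mult}.

\subsection{A stochastic model}\label{sec:stochastic}
When blocks are i.i.d., the price $p_t$ is independent of block $t$, so
$\E[f_t(p_t)]=\E[f(p_t)]$. (These expectations exist because $p_t$ is bounded
and $f_t$ is $B$-Lipschitz.) Take expectations in~\eqref{eq:any-p} with
$p=\tilde p^\star$. By convexity $f(\bar p)\le(1/T)\sum_tf(p_t)$,
and~\eqref{eq:res-stoch} follows.

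\paragraph{Convergence of prices.}
If, in addition, $f$ is $\mu$-strongly convex on a convex set containing
$\tilde p^\star$ and the posted prices, then
$f(\bar p)-f(\tilde p^\star)\ge(\mu/2)\|\bar p-\tilde p^\star\|_2^2$. In this
case $\E\|\bar p-\tilde p^\star\|_2^2\le2GD/(\mu\sqrt T)$.

\section{Lower bound}\label{sec:lower}
In this section we use identity~\eqref{eq:exact} in the other direction. As
in~\cite[\S4]{ADM24}, fix a target $0\le b^\star\le b$, let $\ell_t(y)$ be zero
for $0\le y\le b^\star$ and infinite otherwise, and set
$\tilde b=\min\{b^\star,b-b^\star\}$.

\paragraph{Result.}
For every $M>0$ there is a distribution on blocks with the following
properties. The prices $p^\star$ can always be chosen in $[0,M]^m$, and, on $T$
independent draws, every algorithm satisfies
\begin{equation}\label{eq:res-lower}
    \frac{\E[R]}T\ge\frac{M(\ones^\top\tilde b)}{4\sqrt T}.
\end{equation}
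The algorithm may be randomized and may see all the data of past blocks. An
adversary who sees the posted prices can force the same bound with certainty.

\subsection{Construction}
The adversary picks signs $s_t\in\{\pm1\}^m$ for each block. These say whether
demand for each resource is light or heavy.

\paragraph{Transactions.}
Let $d_t=s_t\circ\tilde b$ and $a_t=b^\star-d_t$, so that $0\le a_t\le b$.
Block $t$ has one optional transaction per resource, worth $M$ per unit:
\[
    A_t=\diag(a_t),\qquad q_t=Ma_t,\qquad S_t=\{0,1\}^m.
\]
Writing $(\cdot)_+$ for the elementwise positive part, its dual function is
\[
    f_t(p)=(b^\star)^\top(p)_++a_t^\top(M\ones-p)_+.
\]
Clipping prices to $[0,M]^m$ does not increase $f_t$, so $p^\star$ can be taken
in this box. On the box, $f_t(p)$ is $d_t^\top p$ plus a constant. If
$\hat p_t$ denotes the clipped version of $p_t$, it follows that
\begin{equation}\label{eq:lower-linear}
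    R\ge\sum_{t=1}^T d_t^\top(\hat p_t-p)\qquad\text{for all }p\in[0,M]^m.
\end{equation}

\paragraph{Shadow prices.}
Let $K=\lfloor\sqrt T\rfloor$ and $\eta=M/(2K)$. For each resource, the
adversary keeps a private price $r_t$. It starts at $r_1=M/2$ and follows the
gradient update $r_{t+1}=r_t-\eta s_t$ until it equals $0$ or $M$, after which
it never moves. Both endpoints are exactly $K$ steps from the start, so $r_t$
stays in $[0,M]$. We claim that, for every sequence of signs,
\begin{equation}\label{eq:shadow}
    \sum_{t=1}^T s_t(r_t-r_{T+1})\ge\frac{M\sqrt T}4.
\end{equation}

\paragraph{Proof.}
Let $n\le T$ be the number of steps the shadow price takes. The terms with
$t>n$ vanish, and $r_{T+1}=r_{n+1}$. By~\eqref{eq:exact} with $p=r_{n+1}$, the
sum equals
\[
    \frac{(r_{n+1}-M/2)^2}{2\eta}+\frac{\eta n}2.
\]
If the price has reached an endpoint, then $|r_{n+1}-M/2|=K\eta$ and $n\ge K$,
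so this is at least $\eta K(K+1)/2$. Otherwise $n=T$, and it is at least
$\eta T/2$. Since $K\le\sqrt T<K+1$, both quantities are at least
$\eta K\sqrt T/2=M\sqrt T/4$, which proves~\eqref{eq:shadow}.

\paragraph{Adversary.}
Collect the shadow prices into vectors $r_t\in[0,M]^m$. Take $p=r_{T+1}$
in~\eqref{eq:lower-linear} and apply~\eqref{eq:shadow} to each resource to get
\[
    R\ge\sum_{t=1}^T d_t^\top(\hat p_t-r_t)
      +\frac{M(\ones^\top\tilde b)\sqrt T}4.
\]
Both $\hat p_t$ and $r_t$ are fixed before $s_t$ is chosen. If the signs are
independent and uniform, the sum has mean zero, which
proves~\eqref{eq:res-lower}. If instead the adversary sets $(s_t)_i=1$ exactly
when $(\hat p_t)_i\ge(r_t)_i$, every term of the sum is nonnegative, and the
bound holds with certainty.

\subsection{Discussion}
The deterministic adversary is easy to describe. It sends light demand when the
posted price is above its own, and heavy demand when the posted price is below
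it. The algorithm therefore never gains on the shadow price, whose regret we
know exactly.

The instance in~\cite{ADM24} forces the inclusion of a transaction with zero
utility and restricts $p^\star$ to the box. Our argument applies to it as well,
since it uses only~\eqref{eq:lower-linear}. We made transactions optional, with
utility $M$ per unit, so that $p^\star$ is a minimizer over all of $\reals^m$.

\section{Conclusion}
We have derived the optimality theorem for multidimensional fees from a single
comparison between a sum and an integral. Bounding the integral gives the
guarantees for both update rules, and taking expectations gives the stochastic
guarantee. The case of equality gives the lower bound. In other words, the
calculation which shows that gradient descent has regret $O(\sqrt T)$ also
shows that no fee mechanism has a better rate.

\appendix

\section{The constants in the upper bounds}\label{app:constants}
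This appendix is not needed for the proofs above. It shows that our constants
cannot be replaced by those printed in~\cite{ADM24}, whatever the step size.
The example has a straight run followed by an oscillation, similar to the
adversaries of~\cite{GPS16}.

\paragraph{Example.}
Take one resource with limit $B$, and a number $c>0$. In every block, let
$\ell_t(y)=cy$ on $[0,B]$, and offer one optional transaction of size $B$ and
utility $cB$. Then $f_t(p)=B|p-c|$ and $p^\star=c$. We break ties so that
$g_t=-B$ when $p_t\le c$; otherwise $g_t=B$.

\paragraph{Stochastic bound.}
Identical blocks are i.i.d. With $T=1$, $p_1=-M$, and $c=M$, the left side
of~\eqref{eq:res-stoch} is $2BM$. This exceeds $B^2M$ when $0<B<2$.

\paragraph{Adversarial bounds.}
Now let $B=1$ and $p_1<c$, with $c<M$ for the multiplicative update. Define
$w>0$ by $\phi(w)=c$, and let $I=\int_0^w(c-\phi(z))\,dz$. For any step sizes
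$\eta=\eta(T)$, we claim that
\begin{equation}\label{eq:sharp}
    \liminf_{T\to\infty}\frac R{\sqrt T}\ge\sqrt{2I\phi'(w)}.
\end{equation}
For the gradient update with $p_1=-M$ and $c=M$, the right side is $2M$, which
matches~\eqref{eq:res-grad}. For the multiplicative update with $p_1=\eps$, it
is $\sqrt{2c(c\log(c/\eps)-c+\eps)}$. The ratio of this to $M\sqrt{2L}$ tends
to one as $c\to M$ and $\eps\to0$, which matches~\eqref{eq:res-mult}.

\paragraph{Proof.}
It suffices to consider a sequence of horizons along which $R=O(\sqrt T)$.
Initially $z_t=(t-1)\eta$. If $\eta T\le w$, then, as $c-\phi$ is decreasing,
\[
    R\ge\frac1\eta\int_0^{\eta T}(c-\phi(z))\,dz\ge\frac{TI}w,
\]
which is impossible for large $T$. So $\eta T>w$, and the first
$k=\lfloor w/\eta\rfloor+1$ blocks contribute at least $I/\eta$ to $R$. In
particular, $k=O(\sqrt T)$.

After these blocks, $z_t$ alternates between $u+\eta$ and $u$, where
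$u\le w<u+\eta$. Each of the next $\lfloor(T-k)/2\rfloor$ pairs of blocks
contributes $\phi(u+\eta)-\phi(u)$. This difference must tend to zero, so
$\eta\to0$ and the difference is $(1+o(1))\phi'(w)\eta$. Therefore
\[
    R\ge\frac I\eta+(1-o(1))\frac{\phi'(w)\eta T}2
     \ge(1-o(1))\sqrt{2I\phi'(w)T},
\]
which proves~\eqref{eq:sharp}.

\end{document}
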